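# Exact sparse recovery by dynamic rescaling: a polynomial operation count under the null space property

Claude

*Autonomous unpublished manuscript*

**Abstract** Borwein and Luke proved that a dual descent method with dynamically rescaled weights reaches the sparsest solution of $Ax=b$ in finitely many steps when a mutual coherence condition holds. With different steps and a different rescaling rule, we obtain exact recovery whenever $A$ has the null space property relative to the support of the solution. This condition is necessary and sufficient for $\ell_1$ minimization to recover all vectors on that support. For a real $m\times n$ matrix with $m\le n$, the method stops after $O(n^{5/2}\log n)$ iterations of $O(n^3)$ exact arithmetic operations each. The bound does not depend on the conditioning of $A$, on the magnitudes in the solution, or on a margin in the null space property. For an arbitrary matrix, support and list of magnitudes, the method fails on at most twice as many sign patterns as $\ell_1$ minimization. We also show that a polynomial operation count for solving the dual problem with fixed weights, under the same null space hypothesis, would settle Smale's ninth problem. All bounds count operations on real numbers, not bit operations.

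**Key words:** sparsity, basis pursuit, duality, null space property, interior point methods, finite termination

**AMS 2020 Subject Classification:** 90C05, 90C51, 90C60, 94A12

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, with $m\le n$ and $n\geq 2$, have columns $a_1,\dots,a_n$. We wish to recover a sparse vector $x^*$ from $b=Ax^*\ne0$. For positive weights $L_j$, the usual convex model is

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \sum_j L_j|x_j|\qquad\text{subject to}\quad Ax=b, \tag{1}$$

and its dual is

$$\underset{y\in\mathbb R^m}{\text{maximize}}\ \ b^Ty\qquad\text{subject to}\quad |a_j^Ty|\le L_j,\quad j=1,\dots,n. \tag{2}$$

Borwein and Luke [3] apply subgradient steps with exact line search to (2), starting from $L_j=\|a_j\|$ and changing the weights along the way. Their main result [3, Theorem 1.4.5] states that, for $A$ of full rank and in exact arithmetic, this yields $x^*$ after finitely many steps provided that

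$$\|x^*\|_0<\frac12\Big(1+\frac1{\mu(A)}\Big),\qquad \mu(A)\equiv\max_{i\ne j}\frac{|a_i^Ta_j|}{\|a_i\|\|a_j\|}. \tag{3}$$

Their proof bounds the number of steps by $\|x^*\|_0$, whatever the numerical values of the data. We ask how far (3) can be relaxed if recovery is to remain exact and the work is to be polynomial in the dimensions alone.

### 1.1 Recovery conditions and operation counts

The algorithm of [3] contains orthogonal matching pursuit as a special case. For such greedy methods, step counts independent of the data are known under Tropp's exact recovery condition [16] and under restricted isometry conditions [12, 13, 18, 21]. These hypotheses are more restrictive than the one that governs (1). With unit weights, every vector supported in a set $\mathbb J$ is the unique solution of its problem (1) if and only if

$$\|h_{\mathbb J}\|_1<\|h_{\mathbb J^c}\|_1\qquad\text{for all } h\in\ker A\setminus\{0\}; \tag{4}$$

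see [8, Theorem 4.4]. This is the *null space property relative to* $\mathbb J$.

Under (4) the available bounds are of another kind.

- Iteratively reweighted least squares converges linearly when (4) holds with a sufficient margin for all sets of a given size [6, 9]. The iteration bound depends on the accuracy required.
- Homotopy methods terminate, but on general inputs they can take exponentially many steps [11].
- The polynomial bounds for general linear programming involve the encoding length of the data or a condition number of the matrix [15, 17], and (4) controls neither. Following the central path can itself take exponentially many steps [1].

Whether linear programming admits an operation count polynomial in the dimensions is Smale's ninth problem [14]. We know of no earlier method with such a count that recovers $x^*$ under (4) alone.

### 1.2 Rescaling with recourse

Theorem 4.6 provides such a method. It uses $O(n^{11/2}\log n)$ exact arithmetic operations and recovers every $x^*$ whose support satisfies (4). Without (4), on any fixed support and with any fixed magnitudes, it fails for at most twice as many sign patterns as (1).

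The algorithm is not that of [3], although it works with the same dual problem and its output has the same form. There, an index that becomes active stays active, and its weight is lowered. Here the iterates stay in the interior of the dual feasible set, and an index that looks active is only marked. If its coefficient later collapses, we prove that it lies outside the support and raise its weight to $+\infty$. Until such a collapse occurs, the central path has only $O(n)$ curved stretches, and the straight stretches between them can be crossed in single steps.

Several ingredients come from linear programming.

- The short steps are classical [19].
- The long step is a form of the trust region step of Lan, Monteiro and Tsuchiya [10], which descends from [17].
- Our count of long steps adapts the analysis of polarized segments of the central path by Allamigeon, Dadush, Loho, Natura and Végh [2]. Theirs is the closest work in technique.
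- Discarding a variable once it falls below a lower bound on the nonzero entries of the solution is an idea used by Ye [20] for Markov decision problems and by Chubanov [5] for systems with binary solutions.

In the last two works the lower bound is known in advance. We have no such bound. The main new observation is that (4) allows one to be learned, separately for each coordinate, from the iterates.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries of $x$, and $\mathbf 1$ for a vector of ones. Products and quotients of vectors are taken entrywise. The number of negative eigenvalues of a symmetric matrix $G$ is $\operatorname{neg}G$. As in [3], $R_L\equiv\prod_j[-L_j,L_j]$, and $N_{R_L}$ is its normal cone mapping.

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. Constants in $O(\cdot)$ are absolute.

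Any given positive initial weights can be absorbed by replacing $a_j$ with $a_j/L_j$ and $x_j$ with $L_jx_j$. This changes neither supports nor coherence. We therefore start from $L=\mathbf 1$, and "minimizer" means a solution of (1) with these weights. The initial weights of [3] correspond to columns of unit length.

## 2 Logarithmic regularization of the dual problem

During the computation the weights equal $1$ on a set $\mathbb I$ of *retained* columns and $+\infty$ elsewhere. Put $N\equiv2|\mathbb I|\le 2n$ and $M\equiv[A_{\mathbb I},-A_{\mathbb I}]$, and suppose that $b$ lies in the range of $M$. Problems (1) and (2) become

$$\min\{\mathbf 1^T\xi \mid M\xi=b,\ \xi\ge0\},\qquad \max\{b^Ty\mid s\equiv\mathbf 1-M^Ty\ge0\}. \tag{5}$$

A vector $\xi=(\xi^+,\xi^-)$ represents $z(\xi)\equiv\xi^+-\xi^-$, extended by zero outside $\mathbb I$. Each index $i\in\{1,\dots,N\}$ refers to a column $j(i)$ of $A$ and a sign. If $\bar\imath$ is the index with the same column and the opposite sign, then $s_i+s_{\bar\imath}=2$.

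The pairs $v=(\xi,s)$ satisfying the equations in (5) form an affine space $V\subset\mathbb R^{2N}$, parallel to the $N$-dimensional subspace

$$W\equiv\ker M\times\operatorname{range}M^T.$$

On $V$ the duality gap is $\mathbf 1^T\xi-b^Ty=\xi^Ts$.

In place of the Fermi–Dirac entropy proposed in [3], we smooth the box constraint with $-\varepsilon\sum_{j\in\mathbb I}\ln(1-(a_j^Ty)^2)$. The optimality condition is then $\xi s=\varepsilon\mathbf 1$ with $v\in V$. For $v\in V$ with $v>0$, and $\varepsilon>0$, let

$$\Delta(v,\varepsilon)\equiv\|\xi s/\varepsilon-\mathbf 1\|.$$

We call $(v,\varepsilon)$ *centered* if $\Delta(v,\varepsilon)\le1/4$. A centered pair satisfies

$$\tfrac34\varepsilon\le\xi_is_i\le\tfrac54\varepsilon,\qquad \xi^Ts\le\tfrac52n\varepsilon. \tag{6}$$

Any solution of $A_{\mathbb I}z=b$ gives the centered pair

$$\varepsilon=4\|z\|_1,\qquad \xi=(\varepsilon\mathbf 1+z/2,\ \varepsilon\mathbf 1-z/2),\qquad s=\mathbf 1. \tag{7}$$

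The next two lemmas are standard. We include the proofs to fix the constants.

**Lemma 2.1 (Newton step)** *Suppose that $\Delta(v,\varepsilon)\le1/2$. There is a unique $d=(d_\xi,d_s)\in W$ with $s\,d_\xi+\xi\,d_s=\varepsilon\mathbf 1-\xi s$, and $(v+d,\varepsilon)$ is centered.*

*Moreover, if $(v,\varepsilon)$ is centered and $\alpha\equiv1/(5\lceil\sqrt{2n}\,\rceil)$, then $\Delta(v,\varepsilon/(1+\alpha))\le1/2$.*

*Proof.* As $d$ ranges over $W$, the vectors $d_1=\sqrt{s/\xi}\,d_\xi$ and $d_2=\sqrt{\xi/s}\,d_s$ range over two subspaces that are orthogonal complements. The equation reads $d_1+d_2=(\varepsilon\mathbf 1-\xi s)/\sqrt{\xi s}$, so it has exactly one solution. Since $\xi_i s_i\ge\varepsilon/2$,

$$\|d_\xi d_s\|\le\|d_1\|\|d_2\|\le\tfrac12\|d_1+d_2\|^2\le\varepsilon/4.$$

For $0\le t\le1$ it follows that

$$(\xi+td_\xi)(s+td_s)=(1-t)\xi s+t\varepsilon\mathbf 1+t^2d_\xi d_s>0.$$

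Thus $v+d>0$ by continuity, and $t=1$ gives $\Delta(v+d,\varepsilon)\le1/4$. For the last assertion, $\Delta(v,\varepsilon/(1+\alpha))\le(1+\alpha)/4+\alpha\sqrt N\le1/2$. ■

**Lemma 2.2 (comparison)** *Let $(v,\varepsilon)$ be centered.*

(i) *If $(v',\varepsilon')$ is centered and $\varepsilon'\le\varepsilon$, then $\xi'\le7n\,\xi$.*

(ii) *If $\xi^*$ solves the primal problem in (5), then $s^T\xi^*\le\frac52n\varepsilon$ and $\xi^*\le4n\,\xi$.*

*Proof.* From $(\xi-\xi')^T(s-s')=0$ we get $s^T\xi'\le\xi^Ts+\xi'^Ts'\le5n\varepsilon$. Also $s^T\xi^*=\mathbf 1^T\xi^*-b^Ty\le\xi^Ts\le\frac52n\varepsilon$. Both entrywise bounds follow from $s_i\ge3\varepsilon/(4\xi_i)$. ■

## 3 Algorithm: dynamically rescaled path following

Lemma 2.1 reduces $\varepsilon$ by a fixed factor. A count independent of the data also requires steps that can reduce it by an arbitrarily large factor.

### 3.1 The line search

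Fix a centered pair $(v,\varepsilon)$ and a set $\mathbb B\subset\{1,\dots,N\}$ of *marked* indices. Let $H\subset\{1,\dots,2N\}$ consist of the positions in $v$ of the $\xi_i$ with $i\in\mathbb B$ and of the $s_i$ with $i\notin\mathbb B$. Exactly one member of each pair $(\xi_i,s_i)$ has its position in $H$.

We look for a relative change $p$ that nearly preserves $v_H$ and nearly annihilates $v_{H^c}$. For $\lambda>0$ define

$$F(\lambda)\equiv\min\left\{\|p_H\|^2+\lambda^{-1}\|\mathbf 1+p_{H^c}\|^2 \;\middle|\; vp\in W\right\}. \tag{8}$$

Write $W=\ker C$, where $C\in\mathbb R^{N\times2N}$ has rank $N$ and is block diagonal with respect to $(\xi,s)$. Denote its columns by $c_l$, and set

$$G_0\equiv\sum_{l\in H}v_l^2c_lc_l^T,\qquad G_1\equiv\sum_{l\notin H}v_l^2c_lc_l^T,\qquad r\equiv\sum_{l\notin H}v_lc_l.$$

We use the two polynomials

$$D(\lambda)\equiv\det(G_0+\lambda G_1)=\sum_\nu D_\nu\lambda^\nu,\qquad P(\lambda)\equiv\det(G_0+\lambda G_1+rr^T)-D(\lambda)=\sum_\nu P_\nu\lambda^\nu.$$

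**Lemma 3.1 (partial fractions)** *There are finitely many numbers $\sigma_q,\beta_q\ge0$, with $\sum_q\beta_q\le N$, such that $D$ is a positive multiple of $\prod_q(\sigma_q+\lambda)$ and, for all $\lambda>0$,*

$$F(\lambda)=\frac{P(\lambda)}{D(\lambda)}=\sum_q\frac{\beta_q}{\sigma_q+\lambda},\qquad \operatorname{neg}(G_0-\lambda G_1)=\#\{q\mid\sigma_q<\lambda\}.$$

*Proof.* In the variables $\tilde p=(p_H,\mathbf 1+p_{H^c})$, the constraint in (8) is $C(v\tilde p)=r$. Solving this weighted least norm problem gives $F(\lambda)=r^T(G_0+\lambda G_1)^{-1}r$. This equals $P/D$ by the matrix determinant lemma.

The matrices $G_0,G_1$ are positive semidefinite and their sum is positive definite. Hence one congruence makes both diagonal, with diagonal entries $g_{0q},g_{1q}\ge0$, and

$$F(\lambda)=\sum_q\frac{\tilde r_q^{\,2}}{g_{0q}+\lambda g_{1q}}$$

for some vector $\tilde r$. Taking $p=0$ in (8) shows that $\lambda F(\lambda)\le N$. Letting $\lambda\to\infty$, we find that $\tilde r_q=0$ whenever $g_{1q}=0$. For the remaining $q$ put $\sigma_q=g_{0q}/g_{1q}$ and $\beta_q=\tilde r_q^{\,2}/g_{1q}$. The same limit gives $\sum_q\beta_q\le N$. The other assertions follow from the diagonal form and Sylvester's law of inertia. ■

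The algorithm does not compute the $\sigma_q$. It chooses $\lambda$ by a ratio test on the coefficients:

$$\bar\lambda\equiv\max\left(\{0\}\cup\left\{\frac{288P_\nu-D_\nu}{D_{\nu+1}}\;\middle|\;\nu\ge0,\ D_{\nu+1}>0\right\}\right). \tag{9}$$

**Proposition 3.2 (ratio test)** *We have $F(\lambda)\le1/144$ for all positive $\lambda\ge\bar\lambda$. If $\lambda_0>0$ and $F(\lambda_0)\le1/288$, then $\bar\lambda\le\lambda_0$.*

*Proof.* The polynomials $D^{(q)}\equiv D/(\sigma_q+\lambda)$ have nonnegative coefficients, and $P=\sum_q\beta_qD^{(q)}$. Comparing coefficients in $D=(\sigma_q+\lambda)D^{(q)}$ gives

$$\sigma_qD^{(q)}_\nu\le D_\nu,\qquad D^{(q)}_\nu\le D_{\nu+1}. \tag{10}$$

In particular $P_\nu=0$ if $D_{\nu+1}=0$. So for $\lambda\ge\bar\lambda$ the inequality $288P_\nu\le D_\nu+\lambda D_{\nu+1}$ holds for every $\nu$. Multiplying by $\lambda^\nu$ and summing yields $288P(\lambda)\le2D(\lambda)$, which is the first claim.

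By (10), $D_\nu^{(q)}\le(D_\nu+\lambda_0D_{\nu+1})/(\sigma_q+\lambda_0)$. Hence $P_\nu\le F(\lambda_0)(D_\nu+\lambda_0D_{\nu+1})$, and the second claim follows. ■

If $\bar\lambda>0$, let $p$ attain the minimum in (8) at $\bar\lambda$. If $\bar\lambda=0$, let $p$ minimize $\|p_H\|$ subject to $vp\in W$ and $p_{H^c}=-\mathbf 1$. In the latter case Proposition 3.2 shows that the solutions of (8) stay bounded as $\lambda\downarrow0$, and that each cluster point is feasible with $\|p_H\|\le1/12$. In both cases, therefore,

$$\|p_H\|\le\frac1{12},\qquad \tau\equiv12\,\|\mathbf 1+p_{H^c}\|_1\le\sqrt{N\bar\lambda}. \tag{11}$$

**Proposition 3.3 (long step)** *Suppose that $\tau<1$, and put $\hat v\equiv v\,(\mathbf 1+(1-\tau)p)\in V$. If $\tau>0$, then $\hat v>0$ and $\Delta(\hat v,\tau\varepsilon)\le1/2$. If $\tau=0$, then $\hat v$ solves both problems in (5).*

*Proof.* By (11), $\hat v_H=v_H(\mathbf 1+e)$ with $\|e\|\le1/12$. If $\tau=0$, then $\hat v_{H^c}=0$, so $\hat v$ is nonnegative and has zero duality gap.

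If $\tau>0$, then $\hat v_{H^c}=\tau v_{H^c}(\mathbf 1+e')$, where $e'=(1-\tau)(\mathbf 1+p_{H^c})/\tau$ has norm at most $1/12$. Thus $\hat v>0$. Indexing $e$ and $e'$ by $i=1,\dots,N$, we have $\hat\xi\hat s=\tau\,\xi s\,(\mathbf 1+e)(\mathbf 1+e')$. Consequently

$$\Delta(\hat v,\tau\varepsilon)\le\frac14+\frac54\Big(\frac2{12}+\frac1{144}\Big)<\frac12.\qquad ■$$

### 3.2 Marking and rescaling

**Algorithm 3.4 (Dynamically Rescaled Path Following)** Input $A$, $b\ne0$ and a parameter $\Theta\ge1$.

*Initialization:* Set $\mathbb I=\{1,\dots,n\}$ and $K=8n\Theta$, and take $\alpha$ from Lemma 2.1.

*Start of a pass:* If $A_{\mathbb I}z=b$ has no solution, stop and report failure. Otherwise take $(v,\varepsilon)$ from (7) and set $\mathbb B=\emptyset$.

*Main iteration:* Repeat the following steps.

- (Marking.) For each $i\notin\mathbb B$ with $\xi_i\ge K\varepsilon$, add $i$ to $\mathbb B$ and record $u_i\equiv\xi_i$.
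- (Rescaling.) If $\xi_i<u_i/K$ for some $i\in\mathbb B$, choose one such $i$ and *release* its column: set $L_{j(i)}=+\infty$, remove $j(i)$ from $\mathbb I$, and start a new pass.
- (Line search.) Compute $\bar\lambda$, $p$ and $\tau$ as in Section 3.1. If $\tau=0$, go to Output. If $0<\tau<1$, replace $(v,\varepsilon)$ by $(\hat v,\tau\varepsilon)$ and take a Newton step.
- (Short step.) Replace $\varepsilon$ by $\varepsilon/(1+\alpha)$ and take a Newton step.

*Output:* Return $z(\hat\xi)$, a vector $y^*$ with $\hat s=\mathbf 1-M^Ty^*$, and the finite weights

$$L_j^*=1\quad(j\in\mathbb I),\qquad L_j^*=1+|a_j^Ty^*|\quad(j\notin\mathbb I).$$

By Lemma 2.1 and Proposition 3.3, every iteration begins with a centered pair. Within a pass, $\varepsilon$ falls by a factor of at least $1+\alpha$ from one iteration to the next.

**Remark 3.5 (cost of an iteration)** Starting a pass, taking a Newton step and computing $p$ each require $O(n^3)$ operations by Gaussian elimination. For an invertible matrix $G$,

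$$\det(G+(\lambda-1)G_1)=\det G\cdot\det(I+(\lambda-1)G^{-1}G_1).$$

Taking $G=G_0+G_1$ and $G=G_0+G_1+rr^T$, we obtain $D$ and $P$ from two characteristic polynomials. These cost $O(n^3)$ operations, by reduction to Hessenberg form with elementary similarity transformations. So an iteration costs $O(n^3)$ operations, and no square roots of the data are needed. ■

## 4 Convergence to Sparse Solutions

We first bound the length of a pass, with no assumption on $A$ or $b$. We then give a condition under which no column of the support is ever released.

Put $\kappa\equiv2K=16n\Theta$, so that $\kappa\ge16$ and $\kappa\ge8N$. Consider an iteration that reaches the line search. For $i\in\mathbb B$, the rescaling test and Lemma 2.2(i) give $u_i/K\le\xi_i\le7nu_i$. For $i\notin\mathbb B$, the marking test, (6) and $s_i\le2$ give $3\varepsilon/8\le\xi_i<K\varepsilon$.

Define $\omega\in\mathbb R^{2N}$ by giving it, in the positions of $(\xi_i,s_i)$, the entries $(u_i,1/u_i)$ if $i\in\mathbb B$ and $(1,1)$ otherwise. Together with (6), the preceding bounds show that

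$$\kappa^{-1}\le\frac{v_l}{\omega_l}\le\kappa\quad(l\in H),\qquad \kappa^{-1}\le\frac{v_l}{\varepsilon\omega_l}\le\kappa\quad(l\notin H). \tag{12}$$

For $t>0$ let

$$\Omega_{\mathbb B}(t)\equiv\sum_{l\in H}\omega_l^2c_lc_l^T-t^2\sum_{l\notin H}\omega_l^2c_lc_l^T,$$

where $C$ is fixed throughout the pass. Assign to the iteration the integer $\phi\equiv\operatorname{neg}\Omega_{\mathbb B}(\varepsilon)$. An *epoch* is a maximal run of consecutive iterations of one pass that reach the line search with the same $\mathbb B$ and the same $\phi$.

**Lemma 4.1 (length of an epoch)** *Every epoch has $O(\sqrt n\log\kappa)$ iterations.*

*Proof.* Let $\varepsilon_1$ be the first parameter of the epoch. After $O(\sqrt n\log\kappa)$ iterations, either the epoch has ended or it has reached an iterate $(v,\varepsilon)$ with $\varepsilon\le\varepsilon_1/\kappa^4$. Let $F$, $G_0$, $G_1$, $\bar\lambda$ and $\tau$ belong to this iterate. Let $(v',\varepsilon')$ be any later iterate of the epoch. We show that

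$$\tau\varepsilon\le\kappa^6\varepsilon'. \tag{13}$$

*A gap between the poles.* By (12), for all $\lambda>0$,

$$\kappa^{-2}\,\Omega_{\mathbb B}(\kappa^2\varepsilon\sqrt\lambda)\ \preceq\ G_0-\lambda G_1\ \preceq\ \kappa^2\,\Omega_{\mathbb B}(\kappa^{-2}\varepsilon\sqrt\lambda).$$

Set

$$\lambda_-\equiv\Big(\frac{\kappa^2\varepsilon'}{\varepsilon}\Big)^2,\qquad \lambda_+\equiv\Big(\frac{\varepsilon_1}{\kappa^2\varepsilon}\Big)^2,$$

so that $\lambda_-\le\kappa^4\le\lambda_+$. Then

$$\operatorname{neg}(G_0-\lambda_+G_1)\le\operatorname{neg}\Omega_{\mathbb B}(\varepsilon_1)=\operatorname{neg}\Omega_{\mathbb B}(\varepsilon')\le\operatorname{neg}(G_0-\lambda_-G_1).$$

By Lemma 3.1, no $\sigma_q$ lies in $[\lambda_-,\lambda_+)$.

*The small poles.* The vector $p'=v'/v-\mathbf 1$ is feasible in (8). By (12), $|p'_l|\le\kappa^2$ for $l\in H$, and $0<1+p'_l\le\sqrt{\lambda_-}$ for $l\notin H$. Hence $F(\lambda_-)\le2N\kappa^4$, and

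$$\sum_{\sigma_q<\lambda_-}\beta_q\le2\lambda_-F(\lambda_-)\le4N\kappa^4\lambda_-.$$

*The step length.* Take $\lambda_0=2304N\kappa^4\lambda_-$. Estimating the small and the large poles separately, we obtain

$$F(\lambda_0)\le\frac{4N\kappa^4\lambda_-}{\lambda_0}+\frac N{\lambda_+}\le\frac1{576}+\frac N{\kappa^4}\le\frac1{288}.$$

Proposition 3.2 gives $\bar\lambda\le\lambda_0$. By (11), $\tau\le48N\kappa^4\varepsilon'/\varepsilon$. Since $48N\le\kappa^2$, this proves (13).

The iterate following $(v,\varepsilon)$ has parameter at most $\min\{1,\tau\}\varepsilon$. By (13), the parameter can fall by a further factor of at most $\kappa^6$ within the epoch. This allows only $O(\sqrt n\log\kappa)$ more iterations. ■

**Lemma 4.2 (length of a pass)** *For $k\ge1$, at most $O(k\sqrt n\log\kappa)$ iterations of a pass reach the line search with $|\mathbb B|\le k$. In particular, every pass ends after $O(n^{3/2}\log\kappa)$ iterations.*

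*Proof.* Write $C=\operatorname{diag}(C_1,C_2)$. Then $\Omega_\emptyset(t)=\operatorname{diag}(-t^2C_1C_1^T,\,C_2C_2^T)$, so $\phi_0\equiv\operatorname{neg}\Omega_\emptyset(t)$ does not depend on $t$. For each $t$, marking one index changes $\Omega_{\mathbb B}(t)$ by a matrix of rank at most two. Lowering $t$ with $\mathbb B$ fixed cannot increase $\operatorname{neg}\Omega_{\mathbb B}(t)$.

It follows that, while $|\mathbb B|\le k$, we have $\phi\ge\phi_0-2k$, and the increases of $\phi$, starting from $\phi_0$, total at most $2k$. Hence $\phi$ decreases at most $4k$ times. The set $\mathbb B$ changes at most $k$ times, so there are at most $5k+1$ epochs. Lemma 4.1 gives the first claim, and $k=2n$ gives the second. ■

We now turn to the correctness of the rescaling.

**Definition 4.3 (dominance)** *Let $\Theta\ge1$. A vector $x^*$ is* $\Theta$-dominant *if it is the unique minimizer for $b=Ax^*$ and*

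$$|z_j|\le\Theta\left(|x^*_j|+\|z\|_1-\|x^*\|_1\right)\qquad\text{whenever } Az=b \text{ and } x_j^*\ne0. \tag{14}$$

Condition (14) does not force nearly optimal points to be close to $x^*$. They may have large entries outside its support and none inside. It only limits how far they can overshoot on the support.

**Lemma 4.4 (safe rescaling)** *If $b=Ax^*\neq0$ and $x^*$ is $\Theta$-dominant, then Algorithm 3.4 never releases a column in the support of $x^*$.*

*Proof.* By induction on the passes, assume that $\mathbb I$ contains the support. The vector $\xi^*$ formed from the positive and negative parts of $x^*_{\mathbb I}$ then solves the primal problem in (5). Suppose that $i$ is marked at $(v,\varepsilon)$ and that $j=j(i)$ is in the support.

With $z=z(\xi)$ we have

$$u_i=\xi_i\le|z_j|+\min\{\xi_i,\xi_{\bar\imath}\}\le|z_j|+\mathbf 1^T\xi-\|z\|_1.$$

Using (14), $\Theta\ge1$, weak duality and (6), we get

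$$u_i\le\Theta\left(|x_j^*|+\mathbf 1^T\xi-\|x^*\|_1\right)\le\Theta\left(|x_j^*|+\tfrac52n\varepsilon\right).$$

Since $u_i\ge8n\Theta\varepsilon$, it follows that

$$|x_j^*|\ge\frac{u_i}{2\Theta}\ge4n\varepsilon. \tag{15}$$

Next we check the sign. By (6), $s_i\le5/(4K)<1$, so $s_{\bar\imath}>1$. Lemma 2.2(ii) then gives $\xi^*_{\bar\imath}\le\frac52n\varepsilon<|x_j^*|$. Hence $\xi_i^*=|x_j^*|$.

At every iterate $(v',\varepsilon')$ of the pass, Lemma 2.2(ii) and (15) now yield

$$\xi_i'\ge\frac{\xi_i^*}{4n}\ge\frac{u_i}{8n\Theta}=\frac{u_i}K.$$

So $i$ never triggers a release. ■

Every nonzero unique minimizer is $\Theta$-dominant with $\Theta=\|x^*\|_1/\min_{x_j^*\ne0}|x_j^*|$, because $|z_j|\le\|z\|_1$. The next lemma gives values of $\Theta$ that do not depend on the magnitudes.

**Lemma 4.5 (conditions for dominance)** *Let $|\mathbb J|=k\ge1$.*

(i) *If (4) holds, then every vector supported in $\mathbb J$ is $1$-dominant.*

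(ii) *Let $A$ be arbitrary. Fix nonzero magnitudes on $\mathbb J$, and consider the $2^k$ vectors with support $\mathbb J$ and these magnitudes. If a fraction $f$ of them are not unique minimizers, then at most a fraction $2f$ are not $k$-dominant.*

*Proof.* (i) Let $h=z-x^*\in\ker A\setminus\{0\}$. By (4),

$$\|z\|_1-\|x^*\|_1>\sum_{l\in\mathbb J}\left(|z_l|-|x_l^*|+|h_l|\right).$$

Every summand is nonnegative, and the summand with $l=j$ is at least $|z_j|-|x_j^*|$. This proves both uniqueness and (14) with $\Theta=1$.

(ii) Number $\mathbb J$ as $1,\dots,k$ in order of nonincreasing magnitude. Call a sign pattern $\zeta\in\{\pm1\}^k$ *good* if its vector is a unique minimizer. By linear programming duality, each good $\zeta$ has a vector $y_\zeta$ with $\|A^Ty_\zeta\|_\infty\le1$ and $A_{\mathbb J}^Ty_\zeta=\zeta$. Call a good pattern $\zeta$ *branching* if, for every $j\le k$, some good pattern begins with $(\zeta_1,\dots,\zeta_{j-1},-\zeta_j)$.

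*Branching patterns are dominant.* Let $x^*$ have the branching pattern $\zeta$, fix $j$, and let $\zeta'$ be a good pattern with the stated beginning. The vector $y=(y_\zeta+y_{\zeta'})/2$ satisfies $\|A^Ty\|_\infty\le1$ and $a_j^Ty=0$. Moreover $x_l^*\,a_l^Ty$ equals $|x_l^*|$ for $l<j$ and is nonnegative for $j<l\le k$. If $Az=Ax^*$, then

$$\|z\|_1-|z_j|\ge y^TAz=y^TAx^*\ge\sum_{l<j}|x_l^*|\ge\|x^*\|_1-k|x_j^*|.$$

This gives (14) with $\Theta=k$.

*Counting the other patterns.* Call a prefix *dead* if no good pattern extends it, and *minimal dead* if in addition none of its proper prefixes is dead. The extensions of the minimal dead prefixes partition the patterns that are not good, so together they make up the fraction $f$.

Suppose that a good $\zeta$ fails to branch at $j$. Then $(\zeta_1,\dots,\zeta_{j-1},-\zeta_j)$ is minimal dead, and $\zeta$ extends the prefix obtained from it by reversing the last sign. That reversal preserves the number of extensions. So the good patterns that are not branching make up a fraction at most $f$. ■

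We can now prove the main result.

**Theorem 4.6 (exact recovery in polynomially many operations)** *Let $A\in\mathbb R^{m\times n}$ with $m\le n$ and $n\ge2$, let $b\ne0$, and let $\Theta\ge1$. In exact real arithmetic, Algorithm 3.4 stops after $O(n^{5/2}\log(n\Theta))$ iterations of $O(n^3)$ operations each. If $b=Ax^*$ with $x^*$ a $\Theta$-dominant vector, then the algorithm returns $x^*$, together with a point $y^*$ and a weight $L^*$ such that*

$$\operatorname{argmin}\left\{\|Aw-b\|^2\;\middle|\;w\in N_{R_{L^*}}(A^Ty^*)\right\}=\{x^*\}. \tag{16}$$

*In particular, with $\Theta=n$ the algorithm uses $O(n^{11/2}\log n)$ operations and has the following properties.*

(a) *If $A$ has the null space property (4) relative to $\mathbb J$, it recovers every nonzero vector supported in $\mathbb J$.*

(b) *For any $A$, any nonempty support and any nonzero magnitudes on it, the number of sign patterns whose vector it does not recover is at most twice the number whose vector is not the unique $\ell_1$ minimizer.*

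*Proof.* Each pass either produces the output or removes a column, so at most $n$ passes are carried out. Lemma 4.2 and Remark 3.5 give the operation count.

Let $x^*$ be $\Theta$-dominant. By Lemma 4.4 its support always lies in $\mathbb I$, so failure is never reported and the last pass ends with $\tau=0$. By Proposition 3.3, $z(\hat\xi)$ has least $\ell_1$ norm among the solutions supported in $\mathbb I$. These include the unique minimizer $x^*$. Hence $z(\hat\xi)=x^*$ and $b^Ty^*=\|x^*\|_1$.

By the choice of $L^*$, the point $A^Ty^*$ lies in $R_{L^*}$ and the constraints outside $\mathbb I$ are inactive. The normal cone in (16) therefore consists of the vectors $w$ supported in $\mathbb I$ with $w^TA^Ty^*=\|w\|_1$. It contains $x^*$, so the minimum in (16) is zero. Any $w$ attaining it satisfies $Aw=b$ and $\|w\|_1=b^Ty^*=\|x^*\|_1$, and so equals $x^*$.

Dominance is preserved when $\Theta$ increases. Thus (a) and (b) follow from Lemma 4.5. ■

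**Corollary 4.7 (random matrices)** *Let $A$ be random, with a distribution invariant under changing the sign of any column, and fix $x^*\ne0$. With $\Theta=n$, the probability that Algorithm 3.4 does not recover $x^*$ from $Ax^*$ is at most twice the probability that $x^*$ is not the unique $\ell_1$ minimizer.*

*Proof.* Changing the signs of $a_j$ and $x_j^*$ together preserves both uniqueness and dominance. The probability of each property is therefore the same for all sign patterns of $x^*$. Take expectations in Lemma 4.5(ii) and apply Theorem 4.6. ■

For Gaussian matrices, the algorithm thus succeeds with probability tending to one everywhere below the weak phase transition of $\ell_1$ minimization [7], whatever the magnitudes in $x^*$.

### 4.1 Greedy algorithms and their hypotheses

Let $\delta_k$ be the least $\delta$ such that $\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2$ whenever $\|x\|_0\le\lceil k\rceil$.

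**Corollary 4.8 (sparsest solutions)** *Let $b=Ax^*$, where $x^*$ has support $\mathbb J$ and $|\mathbb J|=k\ge1$. Algorithm 3.4 with $\Theta=n$ returns $x^*$ and satisfies (16) under each of the following conditions.*

(i) *The columns have unit length and (3) holds.*

(ii) *$\delta_{tk}<\sqrt{1-1/t}$ for some $t>1$.*

(iii) *Property (4) holds relative to every set of size $k$.*

(iv) *$A_{\mathbb J}$ is injective and $\|A_{\mathbb J}^\dagger a_j\|_1<1$ for all $j\notin\mathbb J$.*

*In cases (i)–(iii), $x^*$ is the unique sparsest solution of $Ax=b$.*

*Proof.* In case (iii), Theorem 4.6(a) applies. Any solution with at most $k$ nonzero entries is then the unique minimizer, and so equals $x^*$.

In case (i), let $h\in\ker A\setminus\{0\}$. The equation $a_j^TAh=0$ gives $|h_j|\le\mu(A)(\|h\|_1-|h_j|)$. Any $k$ entries of $h$ therefore have absolute sum at most $k\mu(A)\|h\|_1/(1+\mu(A))<\|h\|_1/2$, which is (iii).

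In case (ii), Cai and Zhang [4, Theorem 1.1 and Remark 2.2] show that every $k$-sparse vector is a unique minimizer. This is equivalent to (iii).

In case (iv), a nonzero $h\in\ker A$ has $h_{\mathbb J^c}\ne0$ and $h_{\mathbb J}=-\sum_{j\notin\mathbb J}h_jA_{\mathbb J}^\dagger a_j$. The triangle inequality gives (4). ■

Case (i) is the hypothesis of [3, Theorem 1.4.5], after the normalization in Section 1.3. Case (iv) is Tropp's condition [16]. Case (ii) includes the conditions $\delta_{k+1}<1/\sqrt{k+1}$ of [12], $\delta_{4k}\le0.1$ of [13], $\delta_{31k}<1/3$ of [21] and $\delta_{31k}\le1/2$ of [18].

### 4.2 Approximately sparse vectors

When (4) holds with a known margin, part of a single pass suffices, and the vector need not be exactly sparse.

**Proposition 4.9 (stable recovery)** *Let $0\le\rho<1$, $0<\eta\le1$ and $k\ge1$. Suppose that $|\mathbb J|\le k$ and that $\|h_{\mathbb J}\|_1\le\rho\|h_{\mathbb J^c}\|_1$ on $\ker A$. Let $b=Ax\ne0$, with $x\in\mathbb R^n$ arbitrary. Run Algorithm 3.4 with $\Theta=9/(\eta(1-\rho))$, but interrupt it and return $z(\xi)$ as soon as $|\mathbb B|>k$ or a release is called for. After $O(k\sqrt n\log(n\Theta))$ iterations this produces a vector $z$ with*

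$$\|z-x\|_1\le(2+\eta)\,\frac{1+\rho}{1-\rho}\,\|x_{\mathbb J^c}\|_1.$$

*Proof.* The iteration bound is Lemma 4.2. Put $E=\|x_{\mathbb J^c}\|_1$. If $Az=b$ and $h=z-x$, the triangle inequality gives $\|h_{\mathbb J^c}\|_1-\|h_{\mathbb J}\|_1\le\|z\|_1-\|x\|_1+2E$. This yields the familiar estimate (see [8, Theorem 4.14])

$$\|z-x\|_1\le\frac{1+\rho}{1-\rho}\left(\|z\|_1-\|x\|_1+2E\right). \tag{17}$$

If the pass ends with $\tau=0$, then $\|z\|_1\le\|x\|_1$ and we are done.

At an iterate $(v,\varepsilon)$ put $\gamma=\frac52n\varepsilon$ and $z=z(\xi)$. By (6) and weak duality,

$$\|z\|_1-\|x\|_1\le\gamma,\qquad \mathbf 1^T\xi-\|z\|_1\le\gamma.$$

By (17), it suffices to show that $\gamma\le\eta E$ at an interruption.

Suppose not. Since $\varepsilon$ decreases, $E<\gamma/\eta$ at every iterate up to the interruption. Let $\xi^x$ consist of the positive and negative parts of $x$. At each of these iterates, (17) gives

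$$\|\xi-\xi^x\|_\infty\le\|z-x\|_1+\frac\gamma2\le\frac{7\gamma}{\eta(1-\rho)}\le\frac{K\varepsilon}4.$$

When $i$ is marked we therefore have $\xi_i^x\ge\frac34u_i\ge\frac34K\varepsilon>E$. So $j(i)\in\mathbb J$, and $i$ carries the sign of $x_{j(i)}$. At most $k$ indices have these properties. At all subsequent iterates up to the interruption, the same estimate gives $\xi_i\ge u_i/2>u_i/K$. Neither cause of interruption can occur, which is a contradiction. ■

## 5 Examples

Our first example shows that the hypothesis of [3, Theorem 1.4.5] cannot be replaced by (4) without changing the algorithm.

*A small matrix.* Take the unit columns

$$a_1=(1,0,0)^T,\quad a_2=(0,1,0)^T,\quad a_3=\tfrac13(2,2,1)^T,\quad a_4=\tfrac13(2,1,2)^T,$$

and let $x^*=(1,1,0,0)^T$. The kernel is spanned by $(2,3,-6,3)^T$. Hence (4) holds for $\mathbb J=\{1,2\}$, and $x^*$ is the unique sparsest solution.

Orthogonal matching pursuit first selects $a_3$, which leaves the residual $\frac19(1,1,-4)^T$. It then selects $a_4$, because $5/27>1/9$. After a third selection the residual vanishes, and the solution obtained omits one of $a_1,a_2$. The greedy form of the algorithm in [3] thus misses $x^*$, while Algorithm 3.4 returns it by Theorem 4.6.

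*Fixed weights.* The point $y^*$ in Theorem 4.6 solves (2) for the weights $L^*$, and it need not be feasible for the initial weights. Our second example shows that, even under (4), the dual problem with its initial weights is as hard as general linear feasibility.

**Proposition 5.1 (the dual problem without rescaling)** *Suppose that some algorithm solves (2) with $L=\mathbf 1$, in a number of operations polynomial in $m$ and $n$, whenever $b=a_1$ and (4) holds for $\mathbb J=\{1\}$. Then the feasibility of an arbitrary real system of linear inequalities can be decided in a number of operations polynomial in its dimensions.*

*Proof. Strict homogeneous systems.* Consider the system $g_j^Ty>0$, $j=1,\dots,q$, written in coordinates on the span of the $g_j$. Put

$$g=\sum_jg_j,\qquad A=[\,g,\ g-g_1,\ \dots,\ g-g_q\,],\qquad b=g.$$

Suppose that the system has a solution $y$, scaled so that $g^Ty=1$. Then $0\le(g-g_j)^Ty<1$ for all $j$. A nonzero $h\in\ker A$ has $h_{\mathbb J^c}\ne0$, because $g\ne0$, and $y^TAh=0$ gives $|h_1|<\|h_{\mathbb J^c}\|_1$. So (4) holds and the value of (2) is $1$.

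The assumed algorithm returns $y'$ with $g^Ty'=1$ and $g_j^Ty'\ge0$ for all $j$. At least one of these inequalities is strict. Recursively find $y''$ satisfying strictly those inequalities for which $g_j^Ty'=0$. Then $y''+ty'$ solves the whole system for a large $t$, found by a ratio test. By imposing the polynomial time limit and checking the result, we also recognize infeasible systems.

*General systems.* By Gordan's theorem we can now decide whether a finite family of vectors has a nontrivial nonnegative linear combination equal to zero. Linear feasibility amounts to deciding whether a vector $d$ lies in the cone generated by a finite family $\mathcal F$.

Apply the test to $\mathcal F$ with $-d$ adjoined. If there is no such combination, then $d$ is not in the cone. Otherwise, delete members one at a time to find a minimal subfamily $\mathcal T$ that has one. All of its coefficients are positive. If $\mathcal T$ contains the adjoined vector, then $d$ is in the cone. If not, the cone generated by $\mathcal T$ is a subspace. Projecting $d$ and the other members of $\mathcal F$ onto its orthogonal complement gives an equivalent question with fewer vectors, and we repeat. ■

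## 6 Comments and Conclusion

The coherence condition in the theorem of Borwein and Luke does two jobs: it makes the $\ell_1$ model correct, and it makes the number of steps independent of the data. Theorem 4.6 shows that the null space property, which characterizes the first on a given support, is also enough for the second. By Proposition 5.1, a method that solved the dual problem with its original weights could not match this result without settling Smale's ninth problem. Changing the weights lets us find $x^*$ without producing that dual solution.

For the same reason, the output certifies optimality only for the weights $L^*$. When no dominant solution exists, the algorithm still stops within the stated bound, but we do not claim that it returns an $\ell_1$ minimizer. Under (3), or under Tropp's condition, the $k$ steps of orthogonal matching pursuit remain much cheaper than our bound.

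Like [3], we have assumed exact arithmetic. We have not bounded the length of the intermediate numbers for rational data, so we do not claim strong polynomiality in the Turing model. Nor have we tested the method in floating point. Proposition 4.9 treats approximately sparse vectors with exact data. Noisy data are not treated here, and neither is the question of whether the Fermi–Dirac entropy of [3] can replace the logarithmic barrier.
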